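\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[T1]{fontenc}

\begin{document}

\begin{frontmatter}

\title{Functional Detectability and Stable Estimation:\\ A Short Proof of Their Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof that a nonlinear time-varying discrete-time system admits an incrementally input-to-output stable ($\delta$-IOS) functional estimator if and only if it is incrementally input/output-to-output stable ($\delta$-IOOS). Here, an estimator may be any map of the entire data record.
The equivalence is due to Muntwiler, K\"ohler, and Zeilinger, who obtain sufficiency from a converse Lyapunov theorem and a full information estimation (FIE) problem that is assumed to have a minimizer.
We instead define the estimator by a single formula, an envelope of McShane type, and verify its stability with the triangle inequality.
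The proof needs no Lyapunov function, no optimal or near-optimal trajectory, and no regularity of the system or its constraint sets.
We also rederive the stability of their Lyapunov-based FIE, with the prior discounted by the elapsed time, and show that accumulation points can take the place of minimizers.
A scalar example with an open state constraint shows that returning the output of an admissible trajectory does not always suffice for stability.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Sensors rarely reveal the whole state of a dynamical system, and often only some function of the state is of interest.
A \emph{functional estimator} computes this function from noisy measurements, which can be possible even when the state is not detectable.
The basic question is which systems admit such an estimator with a robust error bound.
For nonlinear discrete-time systems, Muntwiler, K\"ohler, and Zeilinger~\cite{MKZ} showed that these are exactly the systems with a detectability property called incremental input/output-to-output stability ($\delta$-IOOS).
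In this paper, we prove their characterization in a few lines, starting from the definitions.

\subsection{Related Work}

Incremental input/output-to-state stability was introduced in~\cite{SW} and shown there to be necessary for the existence of a robust state observer.
Discrete-time versions of this result appear in~\cite{KM20,ART}, and~\cite{ART} also contains a converse Lyapunov theorem.
Sufficiency for state estimation was established by Kn\"ufer and M\"uller~\cite{KM23} through full information estimation (FIE), and a Lyapunov analysis of FIE followed in~\cite{Schiller}.

The extension to functional estimation is the key result of~\cite{MKZ}, stated there as Corollary~10.\footnote{Statement numbers for~\cite{MKZ,KM20,KM23} refer to the arXiv versions.}
Its sufficiency proof bounds the detectability gains by exponentials using~\cite[Prop.~7]{Sontag98}, constructs a Lyapunov function as a supremum over pairs of trajectories, and builds an FIE objective from it.
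The FIE is then shown to be stable~\cite[Thm.~9]{MKZ}, under the standing assumption that a minimizer exists.

The shortest earlier argument that we know is~\cite[Prop.~7, Thm.~11]{KM23}.
It concerns state estimation and already avoids Lyapunov functions.
It selects a trajectory whose cost is within a fixed factor of the optimum and compares it with the true trajectory using a weak triangle inequality.
We use this inequality in the same way, but select no trajectory.

The formula that replaces the selection is borrowed from the extension theorem of McShane~\cite{McShane}, see also Whitney~\cite{Whitney}.
Envelopes of this type are familiar in set membership identification and filtering~\cite{MN}, and extending a partially defined inverse is a step in the theory of nonlinear Luenberger observers~\cite{AP}.
We are not aware of an earlier use of the formula to characterize robust detectability.

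\subsection{Contribution}

Our contribution is a new proof of~\cite[Cor.~10]{MKZ}, with the same definitions (Section~\ref{sec:definitions}) and without the assumption on minimizers.
We introduce an envelope estimator and show that it is stable for every $\delta$-IOOS system (Theorem~\ref{thm:main}).
The proof relies on no other result.
For exponentially $\delta$-IOOS systems, a variant of the estimator is globally Lipschitz in the data (Corollary~\ref{cor:exp}).

To cover the estimator of~\cite{MKZ} as well, Section~\ref{sec:FIE} derives~\cite[Thm.~9]{MKZ} from the same pairwise inequality (Proposition~\ref{prop:FIE}).
This requires correcting one exponent in the printed objective, so that the prior is discounted by the elapsed time.
Section~\ref{sec:discussion} compares the proofs, and Section~\ref{sec:example} gives a system for which a stable estimator exists but cannot be obtained by selecting a trajectory.

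\subsection{Notation}

We write $\mathbb{I}_{\ge a}$ and $\mathbb{I}_{[a,b]}$ for the integers in $[a,\infty)$ and $[a,b]$, $\|\cdot\|$ for the Euclidean norm, and $[z]_l$ for the $l$-th entry of a vector $z$.
The class $\mathcal{K}$ consists of the continuous, strictly increasing functions on $\mathbb{R}_{\ge0}$ that vanish at zero, and $\mathcal{K}_\infty$ of its unbounded members.
A function $\beta:\mathbb{R}_{\ge0}\times\mathbb{I}_{\ge0}\to\mathbb{R}_{\ge0}$ is in $\mathcal{KL}$ if each $\beta(\cdot,k)$ is in $\mathcal{K}$ and each $\beta(r,\cdot)$ is non-increasing with limit zero.
It is \emph{exponential} if $\beta(r,k)=C\lambda^kr$ with $C>0$ and $\lambda\in[0,1)$, where $0^0=1$.
Maxima and sums over empty index sets are zero.

\section{Problem Setup}

As in~\cite{MKZ}, the system is
\begin{subequations}\label{eq:sys}
\begin{align}
x_{t+1}&=f(x_t,w_t,t),\\
y_t&=h(x_t,w_t,t),\\
z_t&=\phi(x_t),
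\end{align}
\end{subequations}
with state $x_t\in\mathbb{X}\subseteq\mathbb{R}^{n_{\mathrm x}}$, noise $w_t\in\mathbb{W}\subseteq\mathbb{R}^{n_{\mathrm w}}$, and measurement $y_t\in\mathbb{Y}=\mathbb{R}^{n_{\mathrm y}}$.
The goal is to estimate the virtual output $z_t\in\mathbb{R}^{n_{\mathrm z}}$.
The maps $f,h,\phi$ and the sets $\mathbb{X},\mathbb{W}$ are arbitrary.

For $t_0\in\mathbb{I}_{\ge0}$ and $t\in\mathbb{I}_{\ge t_0}$, let $T=t-t_0$.
A \emph{solution} $s$ consists of sequences $\{x_j,z_j\}_{j=t_0}^{t}$ and $\{w_j,y_j\}_{j=t_0}^{t-1}$ that satisfy~\eqref{eq:sys} with all $x_j\in\mathbb{X}$ and $w_j\in\mathbb{W}$.
The set of solutions is $\Sigma=\Sigma_{t_0}^t$.
Only two features of a solution matter below: its final virtual output $z(s)\coloneqq z_t$ and its \emph{record}
\begin{align*}
u(s)\coloneqq(x_{t_0},w_{t_0},\dots,w_{t-1},y_{t_0},\dots,y_{t-1}).
\end{align*}
Records lie in $\mathbb{U}\coloneqq\mathbb{X}\times\mathbb{W}^T\times\mathbb{Y}^T$.
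The $2T+1$ blocks of an element $u\in\mathbb{U}$ are denoted by $u_0,\dots,u_{2T}$.

\section{Functional Estimation and Detectability}\label{sec:definitions}

This section restates Definitions~2--4 of~\cite{MKZ}.
Stability and detectability involve the same expression, so we name it once.
For a triple of \emph{gains} $\beta=(\beta_{\mathrm x},\beta_{\mathrm w},\beta_{\mathrm y})\in\mathcal{KL}^3$ and $u,\bar u\in\mathbb{U}$, let
\begin{align*}
D_\beta(u,\bar u)\coloneqq\max\Big\{&\beta_{\mathrm x}(\|x_{t_0}-\bar x_{t_0}\|,t-t_0),\\
&\max_{j\in\mathbb{I}_{[t_0,t-1]}}\beta_{\mathrm w}(\|w_j-\bar w_j\|,t-j-1),\\
&\max_{j\in\mathbb{I}_{[t_0,t-1]}}\beta_{\mathrm y}(\|y_j-\bar y_j\|,t-j-1)\Big\}.
\end{align*}
For fixed $t_0$ and $t$, this has the form
\begin{align}\label{eq:D}
D_\beta(u,\bar u)=\max_{i\in\mathbb{I}_{[0,2T]}}g_i(\|u_i-\bar u_i\|),
\end{align}
where each $g_i$ is one of the gains with its time argument frozen.
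In particular, $g_i$ is non-decreasing and $g_i(0)=0$.

\subsection{Stable Functional Estimators}

An estimator receives \emph{data} $\bar u\in\mathbb{U}$, consisting of a guess of the initial state, guesses of the noise, and the recorded measurements.
The data need not be the record of any solution.

\begin{defn}[$\delta$-IOS functional estimator]
A functional estimator is a family of maps $\Psi:\mathbb{U}\to\mathbb{R}^{n_{\mathrm z}}$, one for each pair $t_0\le t$.
It is incrementally input-to-output stable ($\delta$-IOS) with gains $\gamma\in\mathcal{KL}^3$ if
\begin{align}\label{eq:IOS}
\|z(s)-\Psi(\bar u)\|\le D_\gamma(u(s),\bar u)
\end{align}
for all $t_0\le t$, $s\in\Sigma$, and $\bar u\in\mathbb{U}$.
\end{defn}

\subsection{Functional Detectability}

Detectability imposes the same kind of bound on pairs of solutions.

\begin{defn}[$\delta$-IOOS]
System~\eqref{eq:sys} is incrementally input/output-to-output stable ($\delta$-IOOS) with gains $\beta\in\mathcal{KL}^3$ if
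\begin{align}\label{eq:IOOS}
\|z(s)-z(\tilde s)\|\le D_\beta(u(s),u(\tilde s))
\end{align}
for all $t_0\le t$ and $s,\tilde s\in\Sigma$.
\end{defn}

In both definitions, the gains do not depend on $t_0$ or $t$, and the property is called exponential if all three gains are exponential.

\section{Envelope Estimation}\label{sec:envelope}

We now define the estimator (Section~\ref{sec:formulation}) and prove the equivalence (Section~\ref{sec:analysis}).
The exponential case is refined in Section~\ref{sec:exp}.

\subsection{Estimator Formulation}\label{sec:formulation}

Let the system be $\delta$-IOOS with gains $\beta$, and let $g_i$ be as in~\eqref{eq:D}.
Given data $\bar u$, assign to each solution the radius
\begin{align}\label{eq:R}
R(s)\coloneqq\max_{i\in\mathbb{I}_{[0,2T]}}g_i(2\|u_i(s)-\bar u_i\|).
\end{align}
This is the error that we will tolerate if $s$ is the true solution.
Each solution therefore places an upper limit on each entry of the estimate, and the \emph{envelope estimator} takes the tightest one:
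\begin{align}\label{eq:Psi}
[\Psi(\bar u)]_l\coloneqq\inf_{\tilde s\in\Sigma}\big\{[z(\tilde s)]_l+R(\tilde s)\big\},\quad l\in\mathbb{I}_{[1,n_{\mathrm z}]}.
\end{align}
If $\Sigma$ is empty, then~\eqref{eq:IOS} imposes no condition.
In that case, all estimators in this paper are set to zero, and we do not mention it again.

\subsection{Theoretical Analysis}\label{sec:analysis}

The following theorem is the main result.

\begin{thm}\label{thm:main}
System~\eqref{eq:sys} admits a $\delta$-IOS functional estimator if and only if it is $\delta$-IOOS.
If it is $\delta$-IOOS with gains $\beta$, then~\eqref{eq:Psi} is finite and $\delta$-IOS with gains $\gamma(r,k)=\sqrt{n_{\mathrm z}}\,\beta(2r,k)$.
\end{thm}

\begin{pf}
\textbf{Sufficiency:}
Fix $t_0\le t$ and $\bar u$, and let $s,\tilde s\in\Sigma$.
By the triangle inequality, $\|u_i(s)-u_i(\tilde s)\|$ is at most twice the larger of $\|u_i(s)-\bar u_i\|$ and $\|u_i(\tilde s)-\bar u_i\|$.
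Since each $g_i$ is non-decreasing, \eqref{eq:IOOS} gives
\begin{align}\label{eq:pair}
\|z(s)-z(\tilde s)\|\le\max\{R(s),R(\tilde s)\}\le R(s)+R(\tilde s).
\end{align}
Thus, $[z(s)]_l-R(s)\le[z(\tilde s)]_l+R(\tilde s)$.
Taking the infimum over $\tilde s$ yields the first inequality in
\begin{align}\label{eq:sandwich}
[z(s)]_l-R(s)\le[\Psi(\bar u)]_l\le[z(s)]_l+R(s),
\end{align}
and the choice $\tilde s=s$ in~\eqref{eq:Psi} yields the second.
Hence, $\Psi(\bar u)$ is finite and
\begin{align*}
\|z(s)-\Psi(\bar u)\|\le\sqrt{n_{\mathrm z}}\,R(s)=D_\gamma(u(s),\bar u).
\end{align*}
\textbf{Necessity:}
Let $\Psi$ satisfy~\eqref{eq:IOS}, let $s,\tilde s\in\Sigma$, and take $\bar u=u(\tilde s)$.
Applied to $\tilde s$, \eqref{eq:IOS} gives $\Psi(\bar u)=z(\tilde s)$.
Applied to $s$, it then gives~\eqref{eq:IOOS} with $\beta=\gamma$. \qed
\end{pf}

The necessity argument is the standard one, compare~\cite[Prop.~2.6]{ART} and~\cite[Prop.~5]{MKZ}.
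Note that the time argument of the gains is never altered.
Consequently, the equivalence also holds between the two exponential properties, with unchanged decay rates.

\subsection{Exponential Detectability}\label{sec:exp}

For exponential gains, the factor $2$ in~\eqref{eq:R} can be dropped, and the construction becomes McShane's Lipschitz extension of the map $u(s)\mapsto z(s)$.

\begin{cor}\label{cor:exp}
Let system~\eqref{eq:sys} be $\delta$-IOOS with exponential gains $\beta$.
Define $\Psi^\circ$ by~\eqref{eq:Psi} with $D_\beta(u(\tilde s),\bar u)$ in place of $R(\tilde s)$.
Then $\Psi^\circ$ is $\delta$-IOS with gains $\sqrt{n_{\mathrm z}}\,\beta$, and for all $\bar u,\bar u'\in\mathbb{U}$,
\begin{align*}
\|\Psi^\circ(\bar u)-\Psi^\circ(\bar u')\|\le\sqrt{n_{\mathrm z}}\,D_\beta(\bar u,\bar u').
\end{align*}
\end{cor}

Appendix~\ref{app:exp} contains the proof, which rests on the triangle inequality for $D_\beta$.
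For a scalar virtual output, the corollary and the necessity argument show that the exponential gains achievable by an estimator are exactly the exponential detectability gains of the system.

\section{Full Information Estimation}\label{sec:FIE}

The proof of the equivalence is now complete.
This section shows that an inequality like~\eqref{eq:pair} also accounts for the stability of FIE, including the scheme of~\cite{MKZ}.

\subsection{FIE Formulation}

The objective in~\cite{MKZ} is built from the following object.

\begin{defn}[$\delta$-IOOS Lyapunov function]\label{def:Lyap}
A function $W_\delta(x,\tilde x,t)\ge0$ is a $\delta$-IOOS Lyapunov function if there are $\alpha_1,\alpha_2\in\mathcal{K}_\infty$, $\sigma_{\mathrm w},\sigma_{\mathrm y}\in\mathcal{K}$, and $\eta\in[0,1)$ with
\begin{subequations}
\begin{align}
&\alpha_1(\|\phi(x)-\phi(\tilde x)\|)\le W_\delta(x,\tilde x,t)\le\alpha_2(\|x-\tilde x\|),\label{eq:L1}\\
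&W_\delta(f(x,w,t),f(\tilde x,\tilde w,t),t+1)\le\eta W_\delta(x,\tilde x,t)\nonumber\\
&\qquad+\sigma_{\mathrm w}(\|w-\tilde w\|)+\sigma_{\mathrm y}(\|y-\tilde y\|)\label{eq:L2}
\end{align}
\end{subequations}
for all $t\in\mathbb{I}_{\ge0}$, $x,\tilde x\in\mathbb{X}$, and $w,\tilde w\in\mathbb{W}$, where $y=h(x,w,t)$ and $\tilde y=h(\tilde x,\tilde w,t)$.
\end{defn}

Given data $\bar u$, the associated objective is
\begin{align}
V(s)\coloneqq{}&\eta^{t-t_0}\alpha_2(2\|x_{t_0}-\bar x_{t_0}\|)\nonumber\\
&+\sum_{j=t_0}^{t-1}\eta^{t-j-1}\sigma_{\mathrm w}(2\|w_j-\bar w_j\|)\label{eq:V}\\
&+\sum_{j=t_0}^{t-1}\eta^{t-j-1}\sigma_{\mathrm y}(2\|y_j-\bar y_j\|).\nonumber
\end{align}
The first weight is printed as $\eta^t$ in~\cite[Eq.~(8)]{MKZ}, which agrees with~\eqref{eq:V} for $t_0=0$.
We read this as a misprint, since stability uniformly in $t_0$ can fail with that weight (Appendix~\ref{app:weight}).

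For an objective $J:\Sigma\to\mathbb{R}_{\ge0}$, an \emph{FIE estimate} is any accumulation point $\hat z$ of $z(s_m)$, where $s_m\in\Sigma$ and $J(s_m)\to\inf_\Sigma J$.
If a minimizer $s^*$ exists, the constant sequence gives the usual estimate $\hat z=z(s^*)$.

\subsection{Theoretical Analysis}

\begin{prop}\label{prop:FIE}
Suppose that either
\begin{enumerate}
\item[(a)] the system is $\delta$-IOOS with gains $\beta$ and $J=R$, or
\item[(b)] the system has a $\delta$-IOOS Lyapunov function and $J=V$.
\end{enumerate}
Then FIE estimates exist for all data whenever $\Sigma\neq\emptyset$, and every choice of them defines a $\delta$-IOS functional estimator.
In case~(a), it has gains $\beta(2r,k)$.
\end{prop}

The proof is given in Appendix~\ref{app:FIE}.
It is the cost comparison of~\cite{KM23,Schiller,MKZ}, followed by a passage to the limit.
Case~(b) contains~\cite[Thm.~9]{MKZ} with the weight in~\eqref{eq:V}.
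Case~(a) provides a stable FIE for every $\delta$-IOOS system and removes the factor $\sqrt{n_{\mathrm z}}$ from Theorem~\ref{thm:main}.

\section{Discussion}\label{sec:discussion}

\subsection{Relation to Earlier Proofs}

The sufficiency proof in~\cite{MKZ} converts the maximum in~\eqref{eq:IOOS} into a discounted sum, the sum into a Lyapunov function, the Lyapunov function back into a sum, and that sum back into a maximum.
Theorem~\ref{thm:main} needs none of these conversions.
In particular, we neither use nor reprove the converse Lyapunov theorem~\cite[Prop.~7]{MKZ}, which remains of independent interest.

The argument of~\cite{KM23} is much closer to ours.
Transferred to the present setting, it consists of~\eqref{eq:pair}, the selection of a near-optimal solution, and a comparison of costs.
The selection needs either an existence hypothesis or an additional limiting argument such as that of Proposition~\ref{prop:FIE}, because a zero infimum that is not attained cannot be met within any fixed factor.
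The envelope dispenses with the selection, the suboptimality factor, and the limit.
After~\eqref{eq:pair}, it uses only the definition of an infimum.

\subsection{Properties and Limitations of the Envelope}

Each entry of~\eqref{eq:Psi} is an infimum of continuous functions of $\bar u$.
It is therefore upper semicontinuous and Borel measurable, however irregular the system is.
On the other hand, the estimate may lie outside $\phi(\mathbb{X})$.
Evaluating it takes $n_{\mathrm z}$ global optimizations over a growing horizon, so we claim no computational advantage over FIE.

\section{Example}\label{sec:example}

We show that leaving $\phi(\mathbb{X})$ can be unavoidable.
Consider
\begin{align*}
x_{t+1}=w_t,\qquad y_t=z_t=x_t,
\end{align*}
with $\mathbb{X}=(0,\infty)$ and $\mathbb{W}=\mathbb{R}$.
For two solutions, $|z_t-\tilde z_t|$ equals $|x_{t_0}-\tilde x_{t_0}|$ if $t=t_0$ and $|w_{t-1}-\tilde w_{t-1}|$ otherwise.
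The system is thus $\delta$-IOOS with all gains equal to $2^{-k}r$.

Take $t_0=0$, $t=1$, and the data $(\bar x_0,\bar w_0,\bar y_0)=(1,0,1)$.
For every $\epsilon>0$, there is a solution with record $(1,\epsilon,1)$ and $z_1=\epsilon$.
Any $\delta$-IOS estimate $\hat z$ must satisfy $|\epsilon-\hat z|\le\gamma_{\mathrm w}(\epsilon,0)$ for all $\epsilon>0$, which forces $\hat z=0\notin\phi(\mathbb{X})$.
Hence, no rule that returns the virtual output of an admissible trajectory is $\delta$-IOS, whichever objective it uses.
In particular, this system falls outside the standing assumption of~\cite{MKZ}.
The envelope gives the required value directly:
\begin{align*}
\Psi(\bar u)=\inf_{x_0,w_0>0}\big\{w_0+2\max\{|x_0-1|,w_0\}\big\}=0.
\end{align*}

\section{Conclusion}

For nonlinear discrete-time systems, the equivalence of functional detectability and the existence of a stable functional estimator follows from one triangle inequality and one infimum.
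Detectability makes the error intervals of any two solutions intersect, and the infimum of their right endpoints lies in all of them.
The resulting estimator uses the entire data record.
When it can be replaced by one with finite memory is not addressed by this argument.

\appendix

\section{Proofs of Sections~\ref{sec:exp} and~\ref{sec:FIE}}

Neither of the following proofs is needed for Theorem~\ref{thm:main}.

\subsection{Proof of Corollary~\ref{cor:exp}}\label{app:exp}

The functions $g_i$ are linear, so $D_\beta$ is symmetric and satisfies the triangle inequality.
By~\eqref{eq:IOOS},
\begin{align*}
\|z(s)-z(\tilde s)\|\le D_\beta(u(s),\bar u)+D_\beta(u(\tilde s),\bar u).
\end{align*}
The derivation of~\eqref{eq:sandwich} therefore applies to $\Psi^\circ$ with $D_\beta(u(s),\bar u)$ in place of $R(s)$, which proves finiteness and stability.
Replacing $\bar u$ by $\bar u'$ changes each term of the infimum by at most $D_\beta(\bar u,\bar u')$.
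The infimum changes by no more than this amount, which proves the Lipschitz bound. \qed

\subsection{Proof of Proposition~\ref{prop:FIE}}\label{app:FIE}

Fix $t_0\le t$ and $\bar u$.
We first show that
\begin{align}\label{eq:pairJ}
\|z(s)-z(\tilde s)\|\le\rho\big(\max\{J(s),J(\tilde s)\}\big)
\end{align}
for all $s,\tilde s\in\Sigma$, with $\rho(r)=r$ in case~(a) and $\rho(r)=\alpha_1^{-1}(2r)$ in case~(b).
Case~(a) is~\eqref{eq:pair}.
In case~(b), iterating~\eqref{eq:L2} and using~\eqref{eq:L1} at both ends gives
\begin{align*}
&\alpha_1(\|z(s)-z(\tilde s)\|)\le\eta^{T}\alpha_2(\|x_{t_0}-\tilde x_{t_0}\|)\\
&\quad+\sum_{j=t_0}^{t-1}\eta^{t-j-1}\big(\sigma_{\mathrm w}(\|w_j-\tilde w_j\|)+\sigma_{\mathrm y}(\|y_j-\tilde y_j\|)\big).
\end{align*}
Every $\sigma\in\mathcal{K}$ satisfies $\sigma(\|a-b\|)\le\sigma(2\|a-c\|)+\sigma(2\|b-c\|)$.
Taking $c$ to be the matching block of $\bar u$ bounds the right-hand side by $V(s)+V(\tilde s)$, and~\eqref{eq:pairJ} follows.

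Now let $s_m$ be a minimizing sequence and $s\in\Sigma$.
Then $\max\{J(s),J(s_m)\}\to J(s)$.
By~\eqref{eq:pairJ} and continuity of $\rho$, the sequence $z(s_m)$ is bounded, so it has an accumulation point, and every accumulation point satisfies
\begin{align}\label{eq:FIEbound}
\|z(s)-\hat z\|\le\rho(J(s)).
\end{align}
In case~(a), this is~\eqref{eq:IOS} with gains $\beta(2r,k)$.

In case~(b), we turn the sum into a maximum as in~\cite[Rem.~4]{KM20}.
Choose $\mu\in(0,1)$ with $\mu^2\ge\eta$, and let $M$ be the largest of the $2T+1$ terms of~\eqref{eq:V} after replacing $\eta$ by $\mu$.
Since $\eta^k\le\mu^k\mu^k$,
\begin{align*}
V(s)\le\Big(\mu^T+2\sum_{k=0}^{T-1}\mu^k\Big)M\le\frac{2M}{1-\mu}.
\end{align*}
Thus, \eqref{eq:FIEbound} implies~\eqref{eq:IOS} with the $\mathcal{KL}$ gains
\begin{align*}
(r,k)\mapsto\alpha_1^{-1}\Big(\frac{4\mu^k\sigma(2r)}{1-\mu}\Big),
\end{align*}
where $\sigma$ is $\alpha_2$, $\sigma_{\mathrm w}$, and $\sigma_{\mathrm y}$, respectively. \qed

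\section{Weight of the Prior in the FIE Objective}\label{app:weight}

Let $x_{t+1}=x_t/2$, $y_t=2^{-t}x_t$, $z_t=x_t$, $\mathbb{X}=\mathbb{R}$, and $\mathbb{W}=\{0\}$.
Then $W_\delta=|x-\tilde x|$ satisfies Definition~\ref{def:Lyap} with $\eta=1/2$ and all comparison functions equal to the identity.
Take $t=t_0+1$ and the data $(\bar x_{t_0},\bar w_{t_0},\bar y_{t_0})=(0,0,1)$.
With the weight $\eta^t$ on the prior, the objective is $|v|+2|v-1|$, where $v=2^{-t_0}x_{t_0}$.
Its unique minimizer is $v=1$, so $\hat z=2^{t_0-1}$.
For the zero solution, however, \eqref{eq:IOS} requires $|\hat z|\le\gamma_{\mathrm y}(1,0)$ for all $t_0$, which is impossible.

\end{document}
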